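# Nearly Tight Limits on Efficient Sensor Selection for Rational Inattention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karabag, Milzman, and Topcu model *rational inattention* by greedily minimizing a value-weighted entropy that bounds an agent's value loss. We ask how many sensors an efficient agent needs to compete with the best $k$ sensors. We consider $n$ states, conditionally independent unit-cost sensors, $Q$-value gaps of at most $1$, and a fixed additive tolerance below $1/2$. For the greedy algorithm, no multiple of $k$ suffices to match the optimal weighted entropy, even with three states. Our main result is that $k(\log n)^{1-\delta}$ sensors do not suffice for any polynomial-time algorithm and any $\delta>0$, unless NP has randomized quasi-polynomial-time algorithms. This holds for the weighted entropy and for the one-step value loss itself. It is nearly tight, since a rule that ignores the values needs only $O(k\log n)$ sensors. In contrast, the loss bound that the best $k$ sensors would *certify* is attainable with $O(k\log\log n)$ sensors by weighting the belief instead of the entropy. Under the same complexity assumption, this order is optimal.

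## I. Introduction

A *rationally inattentive* agent [1] skips information that is not worth its cost. To do so, it must first work out which information matters. A defender with thousands of detectors may need only a few of them, yet be unable to identify those few. It must then read extra detectors to make up for its limited computation. We call the resulting factor the *sensor overhead*.

Karabag, Milzman, and Topcu [2] formulate rational inattention as online sensor selection. Their objective adds up the entropies of the state indicators, each weighted by the $Q$-value gap of its state. They prove that, with accurate beliefs, it bounds the value loss of the $Q_{\text{MDP}}$ heuristic [3]. They minimize it greedily and report better returns than with the unweighted entropy of [4]. They also note that the objective need not be submodular, and they guarantee the quality of the greedy choice only under an additional independence assumption.

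We determine how far this selection method can be improved without that assumption. Let $J(I)$ be the weighted entropy of a sensor set $I$, and let $L(I)$ be its one-step value loss. Let $J_k$ and $L_k$ be their minima over sets of at most $k$ sensors. For $n$ states, conditionally independent unit-cost sensors, gaps of at most $1$, and fixed $\epsilon\in(0,1/2)$, we obtain the following overheads for randomized polynomial-time algorithms.

| Goal | Sufficient | Not sufficient |
|---|---|---|
| (G1) Match the objective: $J(I)\le J_k+\epsilon$ | $O(\log n)$ | $(\log n)^{1-\delta}$, any $\delta>0$ |
| (G2) Match the loss: $L(I)\le L_k+\epsilon$ | $O(\log n)$ | $(\log n)^{1-\delta}$, any $\delta>0$ |
| (G3) Match the certified loss: $L(I)\le J_k+\epsilon$ | $O(\log\log n)$ | $c\log\log n$, some $c>0$ |

The last column assumes that NP has no randomized quasi-polynomial-time algorithms.

The first two upper bounds come from the unweighted rule of [4]. Hence, in the worst case, knowing the values cannot improve the exponent of the overhead. The third row shows that the guarantee for which $J$ was designed is exponentially cheaper in overhead than minimizing $J$.

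*Related work:* For conditionally independent sensors, information gain is submodular, and Krause and Guestrin [5] show that the greedy ratio $1-1/e$ is optimal unless P = NP. Value of information is $\mathrm{NP}^{\mathrm{PP}}$-hard to optimize on polytrees [6] and inapproximable with subexponentially many oracle queries [7]. Sensor selection for Kalman filtering has no constant-factor approximation unless P = NP [8]. These hardness results keep the budget fixed and do not require an explicit list of hidden states. Ours hold for explicitly listed states and a growing multiple of the budget. We know of no earlier nearly logarithmic lower bound for (G1) or (G2). Submodular surrogates for decision objectives appear in [9] for adaptive testing and in [10] for misclassification penalties.

Our main reduction starts from the projection games of Minzer and Zheng [11], who use them to obtain a $(\log n)^{1-o(1)}$ hardness factor for quadratic programming. We apply an agreement test in the style of Feige [12] and then prove a product lemma that enlarges the gap while nearly preserving its exponent. The lower bound for (G3) adapts the set cover gadget of [13]. The upper bounds build on known ideas: the entropy potential argument of [14], [15], cost-proportionate weighting [16], and the greedy analysis of [17].

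## II. Preliminaries and Notation

Logarithms are base $2$ unless written $\ln$, and $[m]=\{1,\dots,m\}$.

### A. Information theoretical quantities

We write $H$ for entropy and $h$ for the binary entropy function. Let $\mathrm{err}$ be the smallest error probability in guessing $X$ from $Y$. The Hellman–Raviv [18] and Fano inequalities give

$$2\,\mathrm{err}\le H(X|Y),\qquad\text{and}\qquad H(X|Y)\le h(\mathrm{err})\ \text{ for binary } X. \tag{1}$$

### B. Online sensor selection

Consider a Markov decision process (MDP) with $n\ge2$ states and discount factor $\gamma$. The *regret* of action $a$ at state $s$ is $\ell(s,a)=V^*(s)-Q^*(s,a)$. The weight used in [2] is $\Delta(s)=\max_a\ell(s,a)$. We scale the rewards so that $\Delta\le1$.

At each step, the state $\mathbf s$ is distributed according to the agent's belief $b$. The agent chooses a set $I$ of unit-cost sensors, receives their outputs $\boldsymbol\omega_I$, and forms the posterior $b'$. As in the belief update of [2], the outputs are mutually independent given the state. Define

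$$J(I)=\sum_s\Delta(s)\,H(\mathbb 1_s(\mathbf s)\mid\boldsymbol\omega_I),\qquad L(I)=\mathbb E\Big[\min_a\sum_s b'(s)\ell(s,a)\Big].$$

Both are non-increasing in $I$. The $Q_{\text{MDP}}$ rule takes the minimizing action in $L$. Telescoping the Bellman equation shows that its expected return $\nu$ satisfies

$$\mathbb E[V^*(\mathbf s_0)]-\nu=\sum_{t\ge0}\gamma^t\,\mathbb E[L(I_t)]. \tag{2}$$

Proposition 1 of [2] bounds (2) by $\alpha/(1-\gamma)$ if $J(I_t)\le\alpha$ at every step.

An *instance* lists $b$, $\ell$, and the observation functions as rational tables. Every table $\ell\ge 0$ with a zero in each row arises from a *memoryless* MDP, which has reward $-\ell$ and redraws its state from $b$ at each step. Our lower bounds therefore also cover the stochastic games of [2], even with a passive opponent.

### C. Overhead and efficient algorithms

An algorithm has *overhead* $C$ for a goal if, given an instance and $k$, it returns at most $Ck$ sensors that meet the goal with probability at least $2/3$.

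**Assumption 1.** Satisfiability of formulas of length $M$ cannot be decided by a bounded-error randomized algorithm in time $2^{(\log M)^{O(1)}}$.

**Remark 1.** The quantities $J(I)$, $L(I)$, and $H(\mathbf s|\boldsymbol\omega_I)$ are expectations of functions of $b'$ with values in $[0,n]$. Sampling estimates them to inverse-polynomial accuracy in polynomial time. The obstacle below is thus in choosing a set, not in evaluating it.

## III. Limits of Value-Weighted Sensor Selection

### A. The greedy algorithm has unbounded overhead

Algorithm 1 of [2] repeatedly adds the sensor that decreases $J$ the most.

**Proposition 1.** *For all $k,m\ge1$ and $\delta\in(0,1)$, there is an instance with three states and binary sensors such that $J_k\le h(2^{-k})$, while the set $G$ of the first $m$ greedy choices has $J(G)\ge1-\delta$.*

All proofs are in the appendix. In this instance, the useful sensors reveal the important state only by disagreeing with one another. No single one decreases $J$, so the algorithm prefers arbitrarily weak decoys.

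### B. A lower bound for every efficient algorithm

A different algorithm can avoid these decoys. Our main result shows that a nearly logarithmic overhead remains.

**Proposition 2.** *Fix $\delta\in(0,1/4)$. A quasi-polynomial-time reduction maps each formula to a budget $k$, a belief on $n$ states, binary sensors, and two regret tables with two actions each. With $J$ computed from the first table and $L$ from the second:*

1. *If the formula is satisfiable, then $J_k\le\delta$ and $L_k\le\delta$.*
2. *Otherwise, every $I$ with $|I|\le k(\log n)^{1-\delta}$ has $J(I)\ge1-\delta$ and $L(I)\ge\frac12-\delta$.*

*Consequently, under Assumption 1, no polynomial-time algorithm has overhead $(\log n)^{1-\delta}$ for (G1) or (G2), for any fixed $\epsilon<1/2$.*

These instances have $J(\emptyset)=1$ and $L(\emptyset)=1/2$. It is thus hard to distinguish $k$ nearly perfect sensors from a situation in which far more sensors are nearly useless.

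The gap carries over to the memoryless MDP of the second table. In the first case, $k$ fixed sensors give a discounted loss of at most $\delta/(1-\gamma)$. In the second, every policy within the enlarged per-step budget loses at least $(1/2-\delta)/(1-\gamma)$.

The proof uses one distinguished state at which all sensors output fair coins. At the other states, the outputs satisfy randomly placed parity checks, which stay invisible unless the agent reads an entire check. The number of states is exponential in the number of sensors that the checks cover. The main task is therefore to obtain a budget gap almost as large as that number.

### C. Unweighted entropy nearly attains the bound

**Proposition 3.** *Let $G$ consist of $m\ge1$ sensors chosen greedily to minimize $H(\mathbf s|\boldsymbol\omega_G)$, or of all sensors if there are fewer. For every regret table with $\Delta\le1$ and every $k$,*

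$$J(G)\le J_k+\frac{2k\log n}{m},\qquad L(G)\le L_k+\sqrt{\frac{k\log n}{m}}.$$

The state has at most $\log n$ bits of entropy. After $m$ greedy steps, no $k$ further sensors can move the belief much, whatever the values are. For fixed $\epsilon$, this gives overhead $O(\log n)$, so the exponent in Proposition 2 is optimal.

## IV. Recovering the Value Loss Guarantee by Weighting the Belief

By Proposition 2, it is hard to find sensors that satisfy the hypothesis $J(I)\le\alpha$ of the guarantee in [2]. The conclusion of that guarantee is much easier to reach.

Let $W=\sum_s b(s)\Delta(s)$. If $W=0$, every sensor set has zero loss. Otherwise, define

$$\tilde b(s)=\frac{b(s)\Delta(s)}{W},\qquad \tilde J(I)=W\,\tilde H(\mathbf s\mid\boldsymbol\omega_I),$$

where $\tilde H$ is computed with prior $\tilde b$ and the original sensors.

**Proposition 4.** *Every $I$ satisfies $2L(I)\le\tilde J(I)\le J(I)$. If $G$ consists of $m$ sensors chosen greedily to minimize $\tilde J$, or of all sensors if there are fewer, then for every $k\ge1$,*

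$$L(G)\le\tfrac12\big(J_k+\exp(-m/k)\log n\big).$$

Suppose that $J_k\le\alpha$ at every belief the agent encounters, where $\alpha\in(0,1)$. By (2), choosing $\lceil k\ln((\log n)/\alpha)\rceil$ sensors per step gives a total loss of at most $\alpha/(1-\gamma)$. The agent obtains the bound of [2] without having to find a set with small $J$.

**Remark 2.** Suppose that each greedy choice is only within $\tau$ of the best. The same proofs apply, with $k\tau$ added to $(k\log n)/m$ in Proposition 3 and to $J_k$ in Proposition 4. By Remark 1, both rules have randomized polynomial-time implementations.

The doubly logarithmic factor is also necessary.

**Proposition 5.** *There is $c>0$ such that, for every $\delta>0$, a quasi-polynomial-time reduction maps each formula to a budget $k$ and a two-action instance with $\Delta\equiv1$ such that:*

1. *If the formula is satisfiable, then $J_k=0$.*
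2. *Otherwise, every $I$ with $|I|\le ck\log\log n$ has $L(I)\ge\frac12-\delta$.*

*Consequently, under Assumption 1, no polynomial-time algorithm has overhead $c\log\log n$ for (G3), for any fixed $\epsilon<1/2$.*

In this construction, which uses non-binary sensors, the correct action is the parity of many hidden bits. Missing one bit makes the others worthless.

## V. Conclusions

We studied how many extra sensors an efficient agent needs in the perception model of [2]. For fixed tolerance and under Assumption 1, matching the best weighted entropy or the best one-step loss takes overhead $(\log n)^{1-o(1)}$. Matching the certified loss takes overhead $\Theta(\log\log n)$. We have not determined the optimal dependence on the tolerance, or whether P $\ne$ NP suffices for the lower bounds. Our upper bounds assume accurate beliefs and do not address an opponent who deviates from the presumed policy.

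## Appendix: Proofs

*Proof of Proposition 1.* Take states $s^\star,s^0,s^1$ with belief $(\frac12,\frac14,\frac14)$ and weights $(1,0,0)$. Each of $k$ *echo* sensors outputs $i$ at $s^i$ and a fair coin at $s^\star$. Each of $m$ *decoys* outputs $1$ with probability $\delta/m$ at $s^\star$, and outputs $0$ in all other cases.

A single echo output is independent of the pair consisting of $\mathbb 1_{s^\star}(\mathbf s)$ and the vector of decoy outputs. Adding it to a set of decoys leaves $J$ unchanged, whereas a new decoy strictly decreases $J$. Hence $G$ consists of the decoys. Their error probability for $\mathbb 1_{s^\star}(\mathbf s)$ is $\frac12(1-\delta/m)^m\ge\frac12(1-\delta)$. Guessing $s^\star$ exactly when the echo sensors disagree has error probability $2^{-k}$. Both claims follow from (1). ∎

**Projection games.** A projection game has vertex sets $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e=(u,v)$. Its *value* is the maximum, over labelings $A$, of the probability that a random edge satisfies $\pi_e(A(u))=A(v)$. We use two published results.

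- **(F1)** [11, Theorem 1.3]. For all $\eta,\tau>0$, there are arbitrarily large constants $q$ for which it is NP-hard to distinguish value at least $1-\tau$ from value at most $q^{-1+\eta}$, in games with alphabets of size at most $q$.
- **(F2)** [19], [20]. For every $r\ge1$, a formula of length $M$ can be mapped in time $M^{O(r)}$ to a game with alphabets of size $2^{O(r)}$. The value is $1$ if the formula is satisfiable and at most $2^{-r}$ otherwise.

We may assume that $|U|=|V|$ and that each endpoint of a random edge is uniform. To arrange this, replace each vertex by as many copies as its degree. Sample an original edge uniformly, and then independent uniform copies of its endpoints. A labeling of the copies is a randomized labeling of the original game, so the value is unchanged.

A *packing* on a set $X$ is a family of disjoint nonempty subsets of $X$, called *blocks*. For a random packing, let $f(Y)$ be the probability that $Y\subseteq X$ contains a block.

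**Lemma 1.** *Fix an integer $d\ge8$ and let $\theta=1/d$. For arbitrarily large constants $q$, a polynomial-time reduction maps each formula to a set $X$, an integer $k_0\ge1$, and an explicitly listed distribution of packings on $X$. Each packing covers at most $q^{1+\theta}$ elements. If the formula is satisfiable, some $Y$ with $|Y|\le k_0$ has $f(Y)\ge1/2$. Otherwise,*

$$f(Y)\le q^\theta|Y|/k_0\quad\text{for all }Y, \tag{3}$$

$$f(Y)\le q^{-\theta/2}\quad\text{whenever }|Y|\le k_0q^{1-4\theta}. \tag{4}$$

*Proof.* Apply (F1) with $\eta=\theta^2$ and $\tau=1/(8d)$. Compute

$$\kappa=\mathbb E_v\max_{c\in\Sigma_V}\mathbb E_{e\mid v}\,|\pi_e^{-1}(c)|.$$

Labeling $U$ uniformly at random shows that the value is at least $\kappa/q$. If $\kappa>q^{\theta^2}$, the formula must therefore be satisfiable. In that case, output a one-element set $X$, the packing $\{X\}$, and $k_0=1$. From now on, assume $\kappa\le q^{\theta^2}$.

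Let $D=\lceil8dq^{\theta^2}\rceil$ and $R=dD^{d-1}$. Since $(d-1)\theta^2<\theta$, we have $R\le q^\theta$ for large $q$. Set

$$X=U\times\Sigma_U\times[d]\times[D^{d-1}],\qquad k_0=R|U|.$$

To sample a packing, draw $v$, and then draw $d$ edges $e_j=(u_j,v)$ independently given $v$. Call $(a_1,\dots,a_d)$ *agreeing* if some $c$ satisfies $\pi_{e_j}(a_j)=c$ and $|\pi_{e_j}^{-1}(c)|\le D$ for all $j$.

At most $D^{d-1}$ agreeing tuples have a given $j$th entry. For an agreeing tuple, let $\rho_j$ be its lexicographic rank among those with the same $j$th entry. Its block is

$$\{(u_j,a_j,j,\rho_j):j\in[d]\}.$$

Any element of a block determines the tuple, so the blocks are disjoint. They cover at most $qR\le q^{1+\theta}$ elements. Since $d$ is constant, the distribution has polynomial support.

*Satisfiable case:* Take a labeling $A$ of value at least $1-\tau$. Let $Y$ consist of the $k_0$ elements of the form $(u,A(u),j,\rho)$. Each $e_j$ is violated with probability at most $1/(8d)$. By Markov's inequality, $|\pi_{e_j}^{-1}(A(v))|>D$ with probability at most $\kappa/D\le1/(8d)$. Thus $(A(u_1),\dots,A(u_d))$ is agreeing with probability at least $3/4$, and then its block lies in $Y$.

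*Unsatisfiable case:* Let $Y_u$ be the set of labels that occur with $u$ in $Y$. Then

$$\mathbb E_u|Y_u|\le|Y|/|U|\le q^\theta|Y|/k_0.$$

Containing a block requires $Y_{u_1}\ne\emptyset$, which proves (3).

For (4), we have $\mathbb E_u|Y_u|\le q^{1-3\theta}$. Call $u$ *light* if $|Y_u|\le\Lambda:=q^{1-2\theta}$. All $u_j$ are light except with probability at most $dq^{-\theta}$. Define

$$p_v(c)=\Pr_{e=(u,v)\mid v}\big[u\text{ is light and }c\in\pi_e(Y_u)\big],$$

so that $\sum_cp_v(c)\le\Lambda$. Label each $u$ by a uniform element of $Y_u$, if there is one, and each $v$ by a maximizer of $p_v$. Since the value is at most $q^{-1+\theta^2}$,

$$\mathbb E_v\max_cp_v(c)\le\Lambda q^{-1+\theta^2}=q^{-2\theta+\theta^2}.$$

Hence $\max_cp_v(c)\le q^{-\theta}$, except with probability at most $q^{-\theta+\theta^2}$. Given a vertex $v$ satisfying this bound, the probability that all $u_j$ are light and $Y$ contains a block is at most

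$$\sum_cp_v(c)^d\le\Lambda q^{-\theta(d-1)}=q^{-\theta}.$$

Altogether, $f(Y)\le(d+1)q^{-\theta}+q^{-\theta+\theta^2}\le q^{-\theta/2}$ for large $q$. ∎

The *product* of packings $\mathcal P_1,\dots,\mathcal P_r$ is the packing on $X^r$ with blocks $B_1\times\dots\times B_r$, where $B_j\in\mathcal P_j$. For independent samples from Lemma 1, let $f_r(Z)$ be the probability that $Z\subseteq X^r$ contains a block of the product.

**Lemma 2.** *If (3) and (4) hold, then for all $r\ge1$ and $Z\subseteq X^r$,*

$$f_r(Z)\le\big(2q^{-\theta^2/2}\big)^r+\big(2q^{-1+5\theta}\big)^r\,|Z|/k_0^r.$$

*Proof.* We first turn (4) into a linear bound outside one fixed unlikely event. Let $\beta=q^{-1+4\theta}/k_0$, and let $Y^*$ maximize $f(Y)-\beta|Y|$. Comparison with the empty set gives $\beta|Y^*|\le1$, so (4) applies to $Y^*$.

Call a packing *exceptional* if $Y^*$ contains one of its blocks. This has probability at most $q^{-\theta/2}$. For every $Y$, the maximality of $Y^*$ gives

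$$\Pr[\text{not exceptional, and }Y\text{ contains a block}]\le f(Y\cup Y^*)-f(Y^*)\le\beta|Y|. \tag{5}$$

Next, we show that linear bounds multiply. Suppose that each event $E_j$ depends only on $\mathcal P_j$, and that $\Pr[E_j,\ Y\text{ contains a block of }\mathcal P_j]\le c_j|Y|$ for all $Y$. We claim that

$$\Pr[E_1,\dots,E_r,\ Z\text{ contains a product block}]\le c_1\cdots c_r|Z|. \tag{6}$$

The case $r=1$ is the hypothesis. For $r>1$, let $Z_x=\{y:(x,y)\in Z\}$. Let $Y$ be the set of $x$ such that $Z_x$ contains a block of the product of $\mathcal P_2,\dots,\mathcal P_r$. If $Z\supseteq B_1\times\dots\times B_r$, then $Y\supseteq B_1$. Conditioning on $\mathcal P_2,\dots,\mathcal P_r$ bounds the left side of (6) by

$$c_1\,\mathbb E\big[\mathbb 1_{E_2\cap\dots\cap E_r}|Y|\big]=c_1\sum_x\Pr[E_2,\dots,E_r,\ x\in Y]\le c_1\cdots c_r\sum_x|Z_x|,$$

where the last step is the induction hypothesis. This proves (6).

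Finally, split $f_r(Z)$ according to the set $T\subseteq[r]$ of exceptional coordinates. If $|T|\ge\theta r$, the pattern $T$ has probability at most $q^{-\theta^2r/2}$. Otherwise, apply (6), using (3) on $T$ and (5) outside $T$. The contribution of $T$ is then at most

$$q^{\theta|T|+(-1+4\theta)(r-|T|)}\,|Z|/k_0^r\le q^{(-1+5\theta)r}\,|Z|/k_0^r.$$

Summing over the $2^r$ patterns completes the proof. ∎

*Proof of Proposition 2.* Apply Lemma 1 with $d\ge8/\delta$ and with $q$ so large that $q^{\theta^2/2}\ge16$ and $q^\theta\ge1024$. Let $M$ be a polynomial upper bound on the formula length and on the size of the output of Lemma 1. Set $r=\lceil\log\log M\rceil$. By enlarging $M$, assume that $h(2^{-r})\le\delta$, which also gives $2^{-r}\le\delta$.

*Sensors:* The sensors are the elements of $[4^r]\times[16^r]\times X^r$, and the budget is $k=64^rk_0^r$. A *key* is a tuple $(\mathcal Q_1,\dots,\mathcal Q_{4^r})$ of independent $r$-fold product packings. There are at most $M^{r4^r}\le2^{r8^r}$ keys. The *checks* of a key are the sensor sets

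$$\{i\}\times\{j\}\times B,\qquad i\in[4^r],\ j\in[16^r],\ B\in\mathcal Q_i.$$

They are disjoint and cover at most $64^rq^{(1+\theta)r}$ sensors.

*States:* With probability $1/2$, the state is $s^\star$, where every sensor outputs an independent fair coin. Otherwise, draw a key, and assign bits to the covered sensors uniformly subject to even parity on each check. The state is the pair of the key and this assignment. Covered sensors output their bits, and the others output independent fair coins.

The sensors are independent given the state, and

$$\log n\le1+r8^r+64^rq^{(1+\theta)r}\le q^{(1+2\theta)r}. \tag{7}$$

The right side is $(\log M)^{O(1)}$, and there are at most $(64M)^r$ sensors. All tables can therefore be written in quasi-polynomial time.

*Regrets:* The actions are $\mathsf{alarm}$ and $\mathsf{ignore}$. In both tables, $\mathsf{ignore}$ has regret $1$ at $s^\star$. In the second table, $\mathsf{alarm}$ also has regret $1$ at every other state. All remaining regrets are $0$. Let $\mathrm{err}(I)$ be the smallest error probability in guessing $\mathbb 1_{s^\star}(\mathbf s)$ from $\boldsymbol\omega_I$. By (1),

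$$2\,\mathrm{err}(I)\le J(I)\le h(\mathrm{err}(I)),\qquad L(I)=\mathrm{err}(I). \tag{8}$$

Any proper subset of the coordinates of a uniform even-parity vector is uniform. Hence, given a key, $\boldsymbol\omega_I$ is uniform on the strings that satisfy the checks contained in $I$.

*Satisfiable case:* Take $Y$ from Lemma 1 and $I=[4^r]\times[16^r]\times Y^r$, so that $|I|\le k$. Each $\mathcal Q_i$ has a block inside $Y^r$ with probability at least $2^{-r}$. Call a key *good* if some $\mathcal Q_i$ has such a block. A key fails to be good with probability at most $\exp(-2^r)\le2^{-r}$, and a good key has at least $16^r$ checks inside $I$.

Guess $\mathbf s\ne s^\star$ exactly when, for some good key, $\boldsymbol\omega_I$ satisfies all of that key's checks inside $I$. Given $\mathbf s\ne s^\star$, this guess is wrong with probability at most $2^{-r}$. Given $\mathbf s=s^\star$, a union bound over the keys bounds the error by $2^{r8^r-16^r}\le2^{-r}$. Thus $\mathrm{err}(I)\le2^{-r}$, and (8) gives the first claim.

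*Unsatisfiable case:* Let $|I|\le k(\log n)^{1-\delta}$. Since $(1+2\theta)(1-8\theta)\le1-6\theta$ and $\delta\ge8\theta$, (7) gives $|I|\le kq^{(1-6\theta)r}$. Let $Z$ be the projection of $I$ onto $X^r$. By Lemma 2, the probability that $I$ contains a check of a random key is at most

$$4^rf_r(Z)\le\big(8q^{-\theta^2/2}\big)^r+\big(512\,q^{-\theta}\big)^r\le2^{1-r}.$$

For every other key, $\boldsymbol\omega_I$ is uniform, as it is at $s^\star$. The laws of $\boldsymbol\omega_I$ given $\mathbf s=s^\star$ and given $\mathbf s\ne s^\star$ are therefore within total variation distance $2^{1-r}$. Thus $\mathrm{err}(I)\ge\frac12-2^{-r}$, and (8) gives the second claim.

*Consequence:* Decreasing $\delta$ only strengthens the assertion, so assume $2\delta+\epsilon<1/2$. Run a hypothetical algorithm on the instance, check the size of its output $I$, and estimate $J(I)$ or $L(I)$ by sampling. For a satisfiable formula, this quantity is at most $\delta+\epsilon$ with probability at least $2/3$. For an unsatisfiable formula, it is at least $1/2-\delta$ whenever $I$ has the allowed size. This decides satisfiability in randomized quasi-polynomial time, contradicting Assumption 1. ∎

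**Lemma 3.** *If $0\le\Delta\le1$, then $\Phi(p)=2H(p)-\sum_s\Delta(s)h(p_s)$ is concave on the probability simplex.*

*Proof.* By continuity, it suffices to consider an interior point $p$ and a direction $w$ with $\sum_sw_s=0$. Let $\chi=\sum_sw_s^2/p_s$. Applying Cauchy–Schwarz to $w_s=-\sum_{s'\ne s}w_{s'}$ gives $w_s^2/(1-p_s)\le\chi-w_s^2/p_s$. This rearranges to $w_s^2/(1-p_s)\le p_s\chi$. The second derivative of $\Phi$ along $w$, multiplied by $\ln2$, is

$$-2\chi+\sum_s\Delta(s)\Big(\frac{w_s^2}{p_s}+\frac{w_s^2}{1-p_s}\Big)\le-2\chi+\chi+\chi=0.\qquad∎$$

*Proof of Proposition 3.* The claim is immediate if $G$ contains all sensors. By conditional independence, adding a sensor $i\notin F$ to a set $F$ decreases the state entropy by

$$H(\boldsymbol\omega_i\mid\boldsymbol\omega_F)-H(\boldsymbol\omega_i\mid\mathbf s), \tag{9}$$

which is non-increasing in $F$. The $m$ greedy decreases sum to at most $\log n$. Each is at least the decrease from adding any remaining sensor to $G$. Hence, for $|I|\le k$,

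$$g:=H(\mathbf s|\boldsymbol\omega_G)-H(\mathbf s|\boldsymbol\omega_{G\cup I})\le(k\log n)/m.$$

The posterior given $\boldsymbol\omega_G$ is the conditional mean of the posterior given $\boldsymbol\omega_{G\cup I}$. Lemma 3 and Jensen's inequality give $J(G)\le J(G\cup I)+2g\le J(I)+2g$.

The expected relative entropy of the finer posterior from the coarser one equals $g$. By the Pinsker and Jensen inequalities, their expected total variation distance is at most $\sqrt g$. The map $p\mapsto\min_a\sum_sp_s\ell(s,a)$ is $1$-Lipschitz in this distance, so $L(G)\le L(G\cup I)+\sqrt g\le L(I)+\sqrt g$. Minimizing over $I$ gives both claims. ∎

*Proof of Proposition 4.* Let $p(s,\omega)$ be the joint law of $(\mathbf s,\boldsymbol\omega_I)$. Under $\tilde b$, the joint law is $\Delta(s)p(s,\omega)/W$. Let $\hat s(\omega)$ be a most likely state given $\omega$ under this second law. An action that is optimal at $\hat s(\omega)$ has regret $0$ when the guess is correct, and at most $\Delta(\mathbf s)$ otherwise. By (1),

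$$L(I)\le\sum_{s,\omega}\Delta(s)p(s,\omega)\,\mathbb 1[\hat s(\omega)\ne s]\le\tfrac12\tilde J(I).$$

Entropy is at most cross-entropy, and $x\log(1/x)\le h(x)$. Therefore,

$$\tilde J(I)\le\sum_{s,\omega}\Delta(s)p(s,\omega)\log\frac1{p(s|\omega)}\le J(I).$$

Now let $I^*$ attain $J_k$, and let $F$ be the current greedy set. Adding all of $I^*$ decreases $\tilde J$ by at least $\tilde J(F)-\tilde J(I^*)$. By (9) under the prior $\tilde b$, the next greedy choice achieves at least a $1/k$ fraction of this amount. Since $\tilde J(\emptyset)\le\log n$,

$$2L(G)\le\tilde J(G)\le\tilde J(I^*)+(1-1/k)^m\log n\le J_k+\exp(-m/k)\log n.$$

If $G$ contains all sensors, then $\tilde J(G)\le\tilde J(I^*)$ gives the claim directly. ∎

*Proof of Proposition 5.* Let $M$ be the formula length, padded so that $r=\lceil\log\log M\rceil$ satisfies $r\ge11$ and $\exp(-2^r/4)\le\delta$. Take the game from (F2). There is one sensor for each vertex–label pair, and $k=|U|+|V|=2|U|$.

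A *probe* consists of a random edge $e=(u,v)$ and a uniform $x\in\{0,1\}^{\Sigma_V}$. It is *covered* by the sensors $(u,a)$ with $x_{\pi_e(a)}=0$ and the sensors $(v,c')$ with $x_{c'}=1$. The state consists of $32^r$ independent probes, each with an independent fair bit. Every sensor outputs the list of probes and the bits of the probes it covers. The agent guesses the parity of all $32^r$ bits, with regret $1$ for a wrong guess.

We have $\log n\le32^r\big(O(r\log M)+2^{O(r)}\big)=2^{O(r)}$. The reduction is therefore quasi-polynomial, and $r\ge c\log\log n$ for an absolute constant $c>0$.

*Satisfiable case:* The $k$ sensors of a satisfying labeling cover every probe. They reveal the state, so $J_k=0$.

*Unsatisfiable case:* Let $|I|\le rk$, and let $Y_u,Y_v$ be the label sets that $I$ selects. For a random edge, $\mathbb E[|Y_u|+|Y_v|]\le2r$. Call an edge *light* if $|Y_u|+|Y_v|\le4r$. Light edges have probability at least $1/2$.

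Choose labels uniformly from the selected sets. This satisfies each light edge with $\pi_e(Y_u)\cap Y_v\ne\emptyset$ with probability at least $1/(4r^2)$. Such edges therefore have total probability at most $4r^22^{-r}\le1/4$.

Thus, with probability at least $1/4$, an edge is light and has $\pi_e(Y_u)\cap Y_v=\emptyset$. Its probe is uncovered if $x$ equals $1$ on $\pi_e(Y_u)$ and $0$ on $Y_v$, which has probability at least $16^{-r}$. All probes are covered with probability at most

$$\big(1-16^{-r}/4\big)^{32^r}\le\exp(-2^r/4)\le\delta.$$

If some probe is uncovered, the parity is uniform given the observations. Hence $L(I)\ge\frac12(1-\delta)$. The consequence for (G3) follows by sampling, as in the proof of Proposition 2. ∎
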